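\documentclass[10pt,letterpaper,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\er}{\varepsilon}
\newcommand{\go}{\rightsquigarrow}

\begin{document}

\title{Global Boundary Control of Superlinear Parabolic--Elliptic PDE Systems: The Cubic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a one-dimensional parabolic--elliptic system with a single Neumann input and a reaction term asymptotic to $a|u|^{p-1}u$, $a\neq0$. The elliptic operator is positive, and the couplings are linear up to bounded Lipschitz terms. We prove that if both linear coupling coefficients are nonzero and $1<p\le3$, then every continuous initial state can be steered exactly to zero in any positive time. Nothing is assumed small. For $a<0$, nonzero coupling and $p\le3$ are also necessary, and when they hold a periodic input turns a copy of the plant into a global observer. For the reaction $|u|^p$, $p>1$, with linear couplings, blow-up can be prevented for all initial states if and only if the product of the coupling coefficients is positive and $p\le3$.
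\end{abstract}

\section{Introduction}
Parabolic--elliptic systems describe a diffusing quantity interacting with a field that equilibrates much faster, as in chemotaxis and activator--inhibitor models. Alalabi and Morris \cite{AM} designed a boundary controller and observers for a linear system of this type. Fenza, Labbadi and Ouzahra \cite{FLO} added globally Lipschitz nonlinearities under small-gain conditions, and left the weakening of their assumptions on the nonlinearities for future work. The standard quadratic and cubic reactions lie outside their class. Related controllability results use distributed inputs \cite{FLM} or concern small data \cite{Bapu}.

For a single heat equation, superlinear reactions meet classical obstructions. A localized control cannot prevent blow-up for the reaction $|u|^p$ \cite{FZ}, and it cannot bring all states to rest in short time for $-|u|^{p-1}u$ \cite{AT}. For reactions $\pm u\log^q(2+|u|)$, small-time null controllability has recently been proved up to $q=2$ \cite{LB,crit}. Among powers, there are large-time results between steady states \cite{CT} and a recent small-time result for the focusing cubic \cite{cubic}. One might expect the obstructions to persist when a weak elliptic coupling is added. We show that they can disappear, and we determine when.

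The first contribution is a global small-time controllability theorem with one boundary input, for reactions asymptotic to an odd power of degree $1<p\le3$ and any nonzero linear coupling. It covers the cubic activator--inhibitor model. The second contribution is the exact threshold: for dissipative reactions, the result fails when $p>3$ or when the linear coupling vanishes. For $|u|^p$, the same exponent and the sign of the coupling decide whether blow-up can be prevented. Finally, we deduce a global observer in the dissipative case and, under a nonresonance condition, a fixed-time stabilizing sampled-data feedback.

We consider the system of \cite{FLO}, with nonlinearities acting pointwise:
\begin{gather}
u_t=u_{xx}-\rho u+f_1(u)+\alpha v+f_2(v),\label{e1}\\
0=v_{xx}-\gamma v+\beta u+f_3(u),\label{e2}\\
u_x(0,t)=0,\quad u_x(1,t)=\omega(t),\quad v_x(0,t)=v_x(1,t)=0,\label{e3}\\
u(x,0)=u_0(x),\label{e4}
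\end{gather}
for $x\in[0,1]$ and $t\ge0$. Here $\rho,\alpha,\beta\in\mathbb R$, $\gamma>0$, and $\omega$ is the only input. The problem cannot be reduced to distributed control by enlarging the interval, because that would introduce a second input $v_x(1,t)$.

The main idea is to use the elliptic equation as an actuator. A rapidly oscillating input creates a thin layer at $x=1$. The reaction gives this layer a nonzero mean mass, which \eqref{e2} transmits instantly to the whole interval. A layer of width $\ell$ remains nearly linear for amplitudes below $\ell^{-2/(p-1)}$, so the available mass scales like $\ell^{(p-3)/(p-1)}$. This is unbounded when $p<3$. At $p=3$ we superpose many layers of different widths.

Mean effects of oscillation are familiar from steady streaming \cite{Riley} and vibrational control \cite{BH}. Once the layer has supplied one distributed direction, we use the saturation method of Agrachev and Sarychev \cite{AS} in its small-time form \cite{GHM,Ner}. We finish with a Brouwer argument as in \cite{AS,Shi} and the source term method of \cite{LTT}. The negative results adapt Keller--Osserman barriers and the test function argument of \cite{FZ}. To our knowledge, the layer construction and the resulting threshold are new.

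\section{Main results}
\subsection{Boundary control for \eqref{e1}--\eqref{e4}}
Let $X=C([0,1])$, with supremum norm $\|\cdot\|$, and let $\|\cdot\|_q$ denote the $L^q(0,1)$ norm. We always work under one of the following assumptions.

\begin{assumption}\label{A1}
We have $\gamma>0$. The functions $f_1,f_2,f_3:\mathbb R\to\mathbb R$ vanish at $0$ and have locally H\"older continuous derivatives. The functions $f_2,f_3$ are bounded and globally Lipschitz. For some $p>1$ and $a\ne0$,
\[
f_1'(s)=f_\infty'(s)+o(|s|^{p-1})\quad\text{as }|s|\to\infty,\qquad f_\infty(s):=a|s|^{p-1}s .
\]
\end{assumption}

\begin{assumption}\label{A2}
We have $\gamma>0$, $f_2=f_3=0$, and $f_1(s)=f_\infty(s):=|s|^p$ with $p>1$.
\end{assumption}

Let $\Delta$ be the Neumann Laplacian, $S(t)$ its semigroup, and $k_t(x,x')$ the heat kernel. The operator $G=(\gamma I-\Delta)^{-1}$ has a positive, symmetric, Lipschitz kernel $G(x,x')$. Set
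\[
g(x)=G(x,1)=\frac{\cosh(\sqrt\gamma x)}{\sqrt\gamma\sinh\sqrt\gamma},\qquad \kappa=\alpha\beta,\qquad f(s)=f_1(s)-\rho s .
\]
Since $v=G(\beta u+f_3(u))$, the system becomes
\begin{equation}\label{red}
u_t=u_{xx}+F(u),\qquad F(u)=f(u)+\kappa Gu+N(u),
\end{equation}
where $N(u)=\alpha Gf_3(u)+f_2(G(\beta u+f_3(u)))$. We have
\begin{equation}\label{GN}
\|N(u)\|\le C,\qquad \|G(u-u')\|+\|N(u)-N(u')\|\le C\|u-u'\|_1 .
\end{equation}
For $u_0\in X$ and $\omega\in L^\infty(0,T)$, a solution is a function $u\in C([0,T];X)$ such that
\[
u(t)=S(t)u_0+\int_0^tS(t-s)F(u(s))\,ds+\int_0^tk_{t-s}(\cdot,1)\,\omega(s)\,ds .
\]
The following facts are standard, since $F$ is Lipschitz on bounded sets and $k_t\le C(1+t^{-1/2})$. There is a unique maximal solution. The pairs $(u_0,\omega)$ for which it exists on $[0,T]$ form an open set, on which it depends continuously on the pair. It is a weak solution, and it is classical on $[0,1)\times(0,T]$.

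Our main result is the following.

\begin{theorem}\label{T1}
Let Assumption~\ref{A1} hold, with $\alpha\beta\neq0$ and $1<p\le3$. Let $T>0$ and $u_0\in X$.
\begin{enumerate}
\item There is $\omega\in L^\infty(0,T)$ such that the solution exists on $[0,T]$ and $u(\cdot,T)=v(\cdot,T)=0$.
\item For all $u_1\in X$ and $\er>0$, there is $\omega\in L^\infty(0,T)$ such that the solution exists on $[0,T]$ and $\|u(\cdot,T)-u_1\|\le\er$.
\end{enumerate}
\end{theorem}

When $a>0$, this includes initial states whose uncontrolled solutions blow up. It also includes the resonant couplings, for which the linearization at zero has a double eigenvalue and is not controllable by one input. When $a<0$, the conditions on $p$ and $\alpha\beta$ are necessary.

\begin{theorem}\label{T2}
Let Assumption~\ref{A1} hold with $a<0$, and suppose that $p>3$ or $\alpha\beta=0$.
\begin{enumerate}
\item For each $u_0\in X$ there is $K$ such that $|u(x,t)|\le K(1-x^2)^{-2/(p-1)}$ for all inputs and all times.
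\item For each $u_0\neq0$ there is $T_0>0$ such that no input steers $u_0$ to zero in a time less than $T_0$.
\item Fix $p,\alpha,\beta,\gamma,f_2,f_3$, and take $f(s)=\lambda s^2(2-s)(1+s^2)^{(p-3)/2}$ with $\lambda$ sufficiently large. Then the solution with $u_0\equiv2$ satisfies $u(0,t)\ge1$ for all inputs and all times. This plant is therefore not globally stabilizable.
\end{enumerate}
\end{theorem}

To state the key step in the proof of Theorem~\ref{T1}, fix a compact metric space $\Theta$. A \emph{family} is a continuous map $z:\Theta\to X$. For two families, we write $z\go z'$ if the following holds for every $\er>0$: there are $\tau\in(0,\er)$ and a continuous map $\theta\mapsto\omega_\theta\in L^\infty(0,\tau)$ such that, for each $\theta$, the solution starting at $z(\theta)$ exists on $[0,\tau]$ and ends within $\er$ of $z'(\theta)$.

This relation is preserved under uniform limits of $z'$. It is also transitive. Indeed, choose the inputs of the second move first. By continuous dependence and compactness, they tolerate a small initial error, uniformly in $\theta$. Then perform the first move with that accuracy.

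A \emph{profile} is a function of the form
\[
\Phi(Y,s)=\operatorname{Re}\sum_{k=1}^2c_k\,e^{iks-(1+i)\sqrt{k/2}\,Y},\qquad c_1,c_2\in\mathbb C .
\]
It satisfies $\Phi_s=\Phi_{YY}$, has zero mean in $s$, and decays exponentially in $Y$. Define
\[
\mu(\Phi)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^\infty\frac{Y^2}2f_\infty(\Phi(Y,s))\,dY\,ds .
\]

\begin{proposition}\label{P1}
Let Assumption~\ref{A1} or~\ref{A2} hold, with $1<p\le3$. For every profile $\Phi$, every family $z$ and every continuous $c:\Theta\to[0,\infty)$,
\[
z\go z-c\,\kappa\,\mu(\Phi)\,g .
\]
\end{proposition}

\subsection{Prevention of blow-up}
For an even reaction, $\mu(\Phi)$ has a fixed sign, so the sign of the coupling matters.

\begin{theorem}\label{T3}
Let Assumption~\ref{A2} hold.
\begin{enumerate}
\item If $\alpha\beta>0$ and $p\le3$, then every $u_0\in X$ admits a bounded input, supported in an arbitrarily short time interval, for which the solution is global and bounded. If also $\rho\ge\alpha\beta/\gamma$, then every $u_0\in X$ can be steered exactly to zero in a time independent of $u_0$.
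\item If $\alpha\beta\le0$ or $p>3$, then for every sufficiently large constant $u_0$ the solution blows up in finite time, whatever the locally bounded input.
\end{enumerate}
\end{theorem}

\subsection{State observer for \eqref{e1}--\eqref{e4}}
In the dissipative case, the input can erase the initial state. Let $(\hat u,\hat v)$ be a copy of \eqref{e1}--\eqref{e3}, driven by the same input as the plant, with $\hat u(\cdot,0)=0$. No output injection is used.

\begin{theorem}\label{T4}
Let Assumption~\ref{A1} hold, with $a<0$, $\alpha\beta\ne0$ and $1<p\le3$. For all $T>0$ and $\er\in(0,1)$, there is a bounded $T$-periodic input such that $\hat u(\cdot,T)=0$ and, for every $u_0\in X$,
\[
\|u(\cdot,T)\|_2\le\er,\qquad
\|(u-\hat u)(\cdot,t)\|_2+\|(v-\hat v)(\cdot,t)\|_2\le C\er^{\lfloor t/T\rfloor}\|u_0\|_2\quad(t\ge0).
\]
The constant $C$ depends only on $T$ and the plant.
\end{theorem}

In particular, one input, chosen without any measurement, brings all initial states into a prescribed $L^2$ neighborhood of zero.

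\subsection{Feedback control laws}
Set $\kappa_0=(\alpha+f_2'(0))(\beta+f_3'(0))$. The linearization of \eqref{red} at zero has eigenfunctions $\cos(j\pi x)$ and eigenvalues
\begin{equation}\label{eig}
\lambda_j=f'(0)-j^2\pi^2+\frac{\kappa_0}{\gamma+j^2\pi^2},\qquad j\ge0 .
\end{equation}
They are distinct if and only if
\begin{equation}\label{nonres}
\kappa_0\ne-(\gamma+i^2\pi^2)(\gamma+j^2\pi^2)\quad\text{for all }0\le i<j .
\end{equation}

\begin{corollary}\label{C1}
Assume \eqref{nonres} and the hypotheses of Theorem~\ref{T1}, and let $T>0$. There is a map $\mathcal K:X\to L^\infty(0,T)$, possibly discontinuous, such that the sampled-data law
\[
\omega(kT+t)=\mathcal K(u(\cdot,kT))(t),\qquad 0\le t<T,\quad k=0,1,\dots,
\]
gives $u=v=0$ for $t\ge T$, for every $u_0\in X$. Moreover, for each $R>0$ there is $C_R$ such that $\|u(\cdot,t)\|+\|v(\cdot,t)\|\le C_R\|u_0\|$ whenever $\|u_0\|\le R$ and $t\geq0$.
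\end{corollary}

\section{Proof of the main results}
\subsection{Proof of Proposition~\ref{P1}}
\begin{proof}
The construction depends on an integer $n\to\infty$. Constants $C$ are independent of $n$, and all estimates, including those written $o(1)$, are uniform in $x,t,\theta$.

\textbf{Step 1: The layers and the weights.}
Put $y=1-x$ and, for $1\le j\le n$,
\[
\tau=n^{-1/2},\qquad \ell_j=e^{-nj},\qquad U_j=(\tau\ell_j^{-3})^{1/p}.
\]
Fix $\chi\in C_c^\infty(0,1/2)$ with $\chi\ge0$ and $\int\chi^p=1$. Fix a smooth $\xi:[0,1]\to[0,1]$ equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. On $\Omega_\tau=[0,1]\times[0,\tau]$, define
\[
W=\sum_{j=1}^nW_j,\qquad W_j=c^{1/p}U_j\,\chi(t/\tau)\,\xi(x)\,\Phi(y/\ell_j,t/\ell_j^2),\qquad E=W_t-W_{xx}.
\]
With $r=y+\sqrt{(t-\tau/2)_+}$ and $D_j=\ell_j+r$, introduce the weights
\[
\Pi_0=\tau\sum_j\ell_j^{1/2}D_j^{-3/2},\qquad \Sigma_0=\tau\sum_j\ell_j^{1/2}D_j^{-7/2},\qquad \Pi=1+\Pi_0,\qquad \Sigma=\tau^{-1}+\Sigma_0 .
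\]
Since $n\tau=\tau^{-1}$, direct computation gives
\begin{equation}\label{int}
\int_0^1(\Pi+y^2\Sigma)\,dx\le\frac C\tau,\qquad \Pi(0,t)+\int_0^1y\Pi\,dx\le C,\qquad \Pi_0(x,\tau)=o(1).
\end{equation}
We claim that
\begin{equation}\label{key}
|W|^p\le C\Sigma_0,\qquad \Pi^p=o(1)\Sigma,\qquad |E|=o(1)\Sigma_0 .
\end{equation}
For fixed $0<b<m$, we have
\begin{equation}\label{lac}
\sum_j\ell_j^bD_j^{-m}\le C\max_j\ell_j^bD_j^{-m}.
\end{equation}
Indeed, the terms with $\ell_j\ge r$ are comparable to $\ell_j^{b-m}$, the others are comparable to $\ell_j^br^{-m}$, and both progressions are geometric.

The function $W_j$ vanishes for $t\ge\tau/2$ and decays exponentially in $y/\ell_j$. Hence $|W_j|\le C(\tau\ell_j^{1/2}D_j^{-7/2})^{1/p}$, and \eqref{lac} gives the first bound in \eqref{key}. Next, since $\ell_j\le D_j\le3$,
\[
\Pi_0^p\le C\max_j\ \tau\ell_j^{1/2}D_j^{-3/2}\,(\tau/D_j)^{p-1}\le C\tau^{p-1}\Sigma_0 .
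\]
This is the only place where $p\le3$ is used. Together with $1\le\tau\Sigma$, it gives the second bound. Finally, $E$ contains only terms in which a cutoff is differentiated, and $y\ge1/3$ on the support of $\xi'$. Thus
\[
|E|\le C\tau^{-1}\mathbf 1_{t<\tau/2}\sum_jU_je^{-y/(2\ell_j)}\le C\tau^{-1}U_1^{1-p}\Sigma_0=o(1)\Sigma_0 ,
\]
which proves \eqref{key}.

The direct effect of $W$ through the elliptic equation averages out. Let $V(t)=\int_0^tW(s)\,ds$. Since $\Phi$ has zero time mean, integration by parts gives $\|V(t)\|_1\le C\sum_jU_j\ell_j^3=o(1)$. Using $\Delta G=\gamma G-I$ and $\|S(t)\|_{L^1\to X}\le Ct^{-1/2}$ for $t\le1$, we obtain
\begin{equation}\label{avg}
\int_0^tS(t-s)GW(s)\,ds=GV(t)+\int_0^tS(t-s)(\gamma G-I)V(s)\,ds=o(1).
\end{equation}

\textbf{Step 2: An exact controlled solution.}
For $d\in C(\Omega_\tau)$, put $|d|_\Sigma=\sup|d|/\Sigma$. Let $w=\mathcal R(d-E)$, where $\mathcal R$ is the operator of Lemma~\ref{L1}. By \eqref{GN}, there is a unique $B\in C([0,\tau];X)$ such that
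\begin{equation}\label{bulk}
B(t)=S(t)z+\int_0^tS(t-s)(\kappa G+N)(W+w+B)(s)\,ds .
\end{equation}
Set $u[d]=W+w+B$.

Lemma~\ref{L1} gives $|w|\le C(1+|d|_\Sigma)\Pi$, so $\int_0^\tau\|w\|_1dt\le C(1+|d|_\Sigma)$ by \eqref{int}. Then \eqref{GN}, \eqref{avg} and Gronwall's inequality give $\|B(t)\|\le C(1+|d|_\Sigma)$. The same argument applies to differences. Therefore
\begin{equation}\label{ud}
|u[d]-W|\le C(1+|d|_\Sigma)\Pi,\qquad |u[d]-u[d']|\le C|d-d'|_\Sigma\,\Pi .
\end{equation}
Recall that $|f'(s)|\le C(1+|s|^{p-1})$. By \eqref{key} and \eqref{ud}, there is $C_0$ such that, for each fixed $M$ and all $|d|_\Sigma,|d'|_\Sigma\le M$,
\begin{gather*}
|f(u[d])|\le(C_0+o(1))\Sigma,\\
|f(u[d])-f(u[d'])|\le(C+o(1))\Sigma^{(p-1)/p}\,\Pi\,|d-d'|_\Sigma=o(1)\Sigma\,|d-d'|_\Sigma .
\end{gather*}
Take $M=C_0+1$. For large $n$, the map $d\mapsto f(u[d])$ is a contraction of the ball $|d|_\Sigma\le M$. Its fixed point $d$ depends continuously on $\theta$.

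The function $W+w$ solves the heat equation with source $d=f(u[d])$, zero initial value and zero flux at $x=0$. In view of \eqref{bulk}, $u=u[d]$ is the solution of \eqref{red} starting at $z$ with input
\[
\omega(t)=(W+w)_x(1,t).
\]
By Lemma~\ref{L1}, this input is bounded and depends continuously on $\theta$ in $L^\infty(0,\tau)$.

For every $\delta>0$ we have $|f(s)-f_\infty(s)|\le\delta|s|^p+C_\delta$. Hence \eqref{key} and \eqref{ud} yield
\begin{equation}\label{source}
d-E=f_\infty(W)+o(1)\Sigma .
\end{equation}
A second application of Lemma~\ref{L1} gives $|w|\le C\Pi_0+o(1)\Pi$. By \eqref{int}, $w(\cdot,\tau)=o(1)$.

\textbf{Step 3: The final state.}
Let $m(t)=\int_0^1w(x,t)\,dx$. By \eqref{int} and the Lipschitz continuity of the kernel of $G$,
\[
|m(t)|\le C/\tau,\qquad \|Gw(t)-m(t)g\|\le C\int_0^1y|w|\,dx\le C .
\]
Insert these bounds and \eqref{avg} into \eqref{bulk}. Since $W(\tau)=0$, $w(\tau)=o(1)$ and $S$ is strongly continuous on $X$,
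\begin{equation}\label{end}
u(\tau)=z+\kappa\Big(\int_0^\tau m(t)\,dt\Big)g+o(1).
\end{equation}
Now test $w_t-w_{xx}=d-E$ against $y^2/2$. The boundary terms at $x=1$ vanish, and we get
\[
\int_0^\tau m\,dt=\int_0^1\frac{y^2}2w(x,\tau)\,dx+\int_0^\tau w(0,t)\,dt-\iint_{\Omega_\tau}\frac{y^2}2(d-E).
\]
By \eqref{int} and \eqref{source}, this reads
\begin{equation}\label{mass}
\int_0^\tau m\,dt=-\iint_{\Omega_\tau}\frac{y^2}2f_\infty(W)+o(1).
\end{equation}
Different layers do not interact in this integral. Comparing $W$ with its largest term at each point, we find
\[
\Big|f_\infty(W)-\sum_jf_\infty(W_j)\Big|\le Cn^{p-1}\sum_{i\ne j}|W_i|^{p-1}|W_j| .
\]
For $i\neq j$,
\[
\int_0^1y^2|W_i|^{p-1}|W_j|\,dx\le CU_i^{p-1}U_j\min(\ell_i,\ell_j)^3\le Ce^{-3n\min(1,p-1)/p},
\]
so the cross terms contribute $o(1)$ in total.

For a single layer, substitute $y=\ell_jY$. The function $H(s)=\frac12\int_0^\infty Y^2f_\infty(\Phi(Y,s))\,dY$ is periodic with mean $\mu(\Phi)$, so $H-\mu(\Phi)$ has a bounded primitive. Since $U_j^p\ell_j^3=\tau$, an integration by parts in time gives
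\[
\iint_{\Omega_\tau}\frac{y^2}2f_\infty(W_j)=c\tau\int_0^\tau\chi(t/\tau)^pH(t/\ell_j^2)\,dt+O(e^{-n})=c\tau^2\mu(\Phi)+O(e^{-n}).
\]
Sum over $j$ and use $n\tau^2=1$. Then \eqref{end} and \eqref{mass} give $u(\tau)=z-c\kappa\mu(\Phi)g+o(1)$, with $\tau\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}
\begin{proof}
Fix $\Theta$. Let $\mathcal E$ be the set of $\eta\in X$ such that $z\go z+c\eta$ for every family $z$ and every continuous $c:\Theta\to\mathbb R$. By the properties of $\go$, it is a closed subspace of $X$.

\textbf{Step 1: The direction $g$ belongs to $\mathcal E$.}
Consider the profiles
\[
\Phi_\delta=e^{-Y/\sqrt2}\cos(s-Y/\sqrt2)+\delta e^{-Y}\cos(2s-Y+\vartheta).
\]
With $\nu=1+(p-1)/\sqrt2-i(\sqrt2-1)$, differentiation under the integral gives
\[
\frac d{d\delta}\mu(\Phi_\delta)\Big|_{\delta=0}=\frac{ap}{2\pi}\operatorname{Re}\big(e^{i\vartheta}\nu^{-3}\big)\int_0^{2\pi}|\cos s|^{p-1}\cos2s\,ds .
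\]
The last integral equals $4\int_0^{\pi/4}(\cos^{p-1}s-\sin^{p-1}s)\cos2s\,ds>0$. Hence $\mu(\Phi_\delta)\neq0$ for suitable $\vartheta$ and $\delta$. Moreover, $\mu(-\Phi_\delta)=-\mu(\Phi_\delta)$ and $\kappa\ne0$. Treating the positive and negative parts of $c$ in turn with Proposition~\ref{P1}, we get $g\in\mathcal E$.

\textbf{Step 2: Saturation.}
Let $\zeta\in\mathcal E\cap C^2([0,1])$ with $\zeta'(0)=0$. We show that $f_\infty(\zeta)\in\mathcal E$.

Given $z$ and $c$, put $b=\operatorname{sgn}(c)|c|^{1/p}$. For large $\Lambda$, start from $z+\Lambda b\zeta$ and apply the constant input $\Lambda b\zeta'(1)$. Then $\tilde u=u-\Lambda b\zeta$ satisfies homogeneous Neumann conditions, $\tilde u(0)=z$, and
\[
\tilde u_t-\tilde u_{xx}=\Lambda b\zeta''+F(\tilde u+\Lambda b\zeta)=\Lambda^p\big(cf_\infty(\zeta)+o(1)\big).
\]
Since $p>1$, the last equality holds as $\Lambda\to\infty$, uniformly in $\theta$ and for $\tilde u$ in bounded subsets of $X$. By Duhamel's formula and continuation, $\tilde u$ exists up to time $\Lambda^{-p}$, and
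\[
z_\Lambda:=\tilde u(\Lambda^{-p})=z+cf_\infty(\zeta)+o(1).
\]
Fix $\Lambda$ large. Precede this motion by $z\go z+\Lambda b\zeta$ and follow it by $z_\Lambda+\Lambda b\zeta\go z_\Lambda$, choosing the accuracies in reverse order. This proves $z\go z+cf_\infty(\zeta)$.

The function $g$ is smooth, positive and strictly increasing, and $g'(0)=0$. Suppose that $\eta=g^{1+k(p-1)}\in\mathcal E$. Then $(g+\delta\eta)^p\in\mathcal E$ for all $\delta\ge0$. Taking the derivative at $\delta=0$ gives $g^{p-1}\eta\in\mathcal E$. By induction, $\mathcal E$ contains the product of $g$ with any polynomial in $g^{p-1}$. The Weierstrass theorem yields $\mathcal E=X$.

By a partition of unity on $\Theta$, any family is a uniform limit of finite sums $\sum_i c_i(\theta)\eta_i$. Consequently,
\begin{equation}\label{all}
z\go z'\quad\text{for all families }z,z'.
\end{equation}

\textbf{Step 3: Exact steering to zero.}
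Choose $J$ such that the $\lambda_j$, $j\ge J$, are distinct. Let $P,Q,\varphi$ be given by Lemma~\ref{L3} for the time $\min(1,T/2)$. Take for $\Theta$ the closed unit ball of the finite-dimensional space $PX$.

By \eqref{all}, in a time less than $T/2$ we can steer $u_0$ to states $e(\theta)$ that depend continuously on $\theta$ and satisfy $\|e(\theta)-\theta\|\le\er$. For small $\er$, the map
\[
\theta\mapsto\theta-Pe(\theta)+\varphi(Qe(\theta))
\]
is well defined and continuous, with values of norm at most $C\er\le1$. By Brouwer's theorem it has a fixed point. At that point, $e(\theta)=Qe(\theta)+\varphi(Qe(\theta))$, and Lemma~\ref{L3} steers this state to zero. The zero input then keeps $u=v=0$. This proves the first assertion.

For the second, reach zero by time $T/2$, remain there, and use $0\go u_1$ on a final short interval.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}
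\begin{proof}
\textbf{Step 1: A bound independent of the input.}
Let $\Psi(x)=(1-x^2)^{-2/(p-1)}$. Then $\Psi\ge1$, $\Psi'(0)=0$ and $0\le\Psi''\le C\Psi^p$. By hypothesis, either $\Psi$ is integrable or $\kappa=0$. In both cases there is $C_1$ such that, for $K\ge1$,
\begin{equation}\label{nl}
|u|\le K\Psi\quad\Longrightarrow\quad\|\kappa Gu+N(u)\|\le C_1K .
\end{equation}
Since $a<0$, we can choose $K>\max(1,\|u_0\|)$ so large that
\begin{equation}\label{sup}
K\Psi''\pm f(\pm K\Psi)+C_1K<0\quad\text{on }[0,1).
\end{equation}
Suppose that $\pm u$ touches $K\Psi$ for the first time at $(x,t)$. Then $t>0$, and $x<1$ because $u$ is bounded up to time $t$. At this point, $\pm u_t\ge0$ and $\pm u_{xx}\le K\Psi''$, where we use the even extension if $x=0$. This contradicts \eqref{red}, \eqref{nl} and \eqref{sup}, and proves the first assertion.

\textbf{Step 2: A positive minimal time.}
If $u_0\ne0$, choose $\phi\in C_c^\infty(0,1)$ with $\int u_0\phi\ne0$. By Step 1,
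\[
\Big|\frac d{dt}\int_0^1u\phi\,dx\Big|=\Big|\int_0^1\big(u\phi''+F(u)\phi\big)dx\Big|\le C,
\]
with $C$ independent of the input. The second assertion follows.

\textbf{Step 3: A permanent barrier.}
Write $f=\lambda f_0$. The function $f_0$ is positive on $(-\infty,2)\setminus\{0\}$, and $f_0(s)\sim|s|^p$ as $s\to-\infty$. For $u_0\equiv2$, the constant $K$ in \eqref{sup} can be chosen independently of $\lambda\ge1$.

Choose $\underline u\in C^2([0,1))$ with $\underline u\le1$, $\underline u(0)=1$, $\underline u'(0)=0$, and $\underline u=-\Psi$ near $x=1$. Require also that $\underline u$ have exactly one zero $x_0$, and that $\underline u''(x_0)>C_1K$. For large $\lambda$,
\[
\underline u''+\lambda f_0(\underline u)>C_1K\quad\text{on }[0,1).
\]
Near $x_0$ this follows from $f_0(\underline u)\ge0$, and elsewhere from the positive lower bound on $f_0(\underline u)/\Psi^p$. The contact argument of Step 1 now gives $u>\underline u$ for all times. In particular, $u(0,t)\ge1$.
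\end{proof}

\subsection{Proof of Theorem~\ref{T3}}
\begin{proof}
\textbf{Step 1: The case $\kappa>0$, $p\le3$.}
Every nonzero profile has $\mu(\Phi)>0$. Since $g>0$, Proposition~\ref{P1} steers $u_0$ to a negative state in an arbitrarily short time. Restart the clock and apply the zero input.

The comparison principle holds because $\kappa G$ preserves positivity. Since $G1=1/\gamma$, comparison with spatially constant solutions gives
\[
-m(t)\le u(x,t)\le0,\qquad m'=(\kappa/\gamma-\rho)m-m^p,\qquad m(0)=\|u(\cdot,0)\| .
\]
Thus $u$ is global and bounded. If $\rho\ge\kappa/\gamma$, then $m(t)\le((p-1)t)^{-1/(p-1)}$, independently of $u_0$. The eigenvalues \eqref{eig} are distinct because $\kappa_0=\kappa>0$. After a fixed waiting time, Lemma~\ref{L3} with $J=0$ brings the state to zero.

\textbf{Step 2: The remaining cases.}
Let $p'=p/(p-1)$. We construct $\phi\in C^2([0,1])$, positive on $[0,1)$, such that
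\begin{equation}\label{test}
\phi'(0)=\phi(1)=\phi'(1)=0,\qquad\int_0^1|\phi''+\kappa G\phi|^{p'}\phi^{1-p'}dx<\infty .
\end{equation}
If $p>3$, take $\phi=(1-x^2)^2$, for which $\phi^{1-p'}$ is integrable. If $\kappa=0$, take $\phi=(1-x^2)^k$ with an integer $k\ge2p'$.

If $\kappa<0$, take a smooth $\phi_0\ge0$ that vanishes near $x=0$, equals $(1-x)^2/2$ near $x=1$, and satisfies $|\kappa|\int g\phi_0<1$. Put $\phi=\phi_0+b(1-x^2)^4$, with $b>0$ chosen so that $|\kappa|\int g\phi=1$. Then $\kappa(G\phi)(1)=-1$, $(G\phi)'(1)=0$ and $\phi''=1+O((1-x)^2)$. Hence $|\phi''+\kappa G\phi|\le C\phi$, and \eqref{test} holds.

In each case, set $I(t)=\int_0^1u\phi\,dx$. The input does not appear in $I'$. Young's and Jensen's inequalities give
\[
I'=\int_0^1u(\phi''+\kappa G\phi-\rho\phi)\,dx+\int_0^1|u|^p\phi\,dx\ge\frac12\int_0^1|u|^p\phi\,dx-C\ge c_0|I|^p-C
\]
with $c_0>0$. If $I(0)$ is large, the solution cannot exist for all time.
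\end{proof}

\subsection{Proof of Theorem~\ref{T4}}
\begin{proof}
Since $a<0$, we have $f'(s)\le C-c_0|s|^{p-1}$ with $c_0>0$. In particular, all solutions are global. To see this, subtract the response of the linear heat equation to $\omega$, and apply the maximum principle, \eqref{GN} and Gronwall's inequality.

The error $e=u-\hat u$ satisfies homogeneous Neumann conditions. By homogeneity, $\int_0^1|\hat u+se|^{p-1}ds$ is bounded below by a positive multiple of $|\hat u|^{p-1}+|e|^{p-1}$. The energy identity and \eqref{GN} therefore give, for some $c_1>0$,
\begin{equation}\label{contr}
\frac d{dt}\|e\|_2\le\Big(C-c_1\min_x|\hat u(x,t)|^{p-1}\Big)\|e\|_2-c_1\|e\|_2^p .
\end{equation}
The constants do not depend on the input. Apply the zero input on $[0,T/4]$. By \eqref{contr},
\[
\|e(T/4)\|_2\le C_T\min(1,\|u_0\|_2).
\]

The map $F$ sends constants to constants. With zero input, the solution starting at a large constant $\Lambda$ is thus a function $m(t)$, and $m'\ge-Cm^p$ while $m\ge1$. It follows that $m(t)^{p-1}\ge(\Lambda^{1-p}+Ct)^{-1}$ on an interval independent of $\Lambda$. Hence $\int_0^{T/4}|m|^{p-1}dt\to\infty$ as $\Lambda\to\infty$.

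On $[T/4,T/2]$, use Theorem~\ref{T1} to steer $\hat u$ close to the constant $\Lambda$. Apply the zero input on $[T/2,3T/4]$. On $[3T/4,T]$, use Theorem~\ref{T1} to return $\hat u$ exactly to zero. By continuous dependence, $\int_{T/2}^{3T/4}\min_x|\hat u|^{p-1}dt$ can be made as large as desired. By \eqref{contr}, we can therefore ensure that
\[
\|u(T)\|_2=\|e(T)\|_2\le\er\min(1,\|u_0\|_2)\quad\text{for all }u_0\in X .
\]
Repeat the input periodically and iterate this bound. Inequality \eqref{contr} controls the intermediate times, and $\|v-\hat v\|_2\le C\|e\|_2$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{C1}}
\begin{proof}
By \eqref{nonres}, Lemma~\ref{L3} applies with $J=0$ and time $\min(1,T/2)$. For $\|z\|\le\delta$, let $\mathcal K(z)$ be the input it provides, extended by zero. In particular, $\mathcal K(0)=0$.

Let $R\ge1$ be an integer. With zero input, the solutions starting in the ball of radius $R$ exist and are uniformly bounded up to some time $t_R<T/4$. By parabolic smoothing, their final states have compact closure $\Theta\subset X$. By \eqref{all}, the family $z(\theta)=\theta$ can be steered into the ball of radius $\delta$ in a time less than $T/4$. These trajectories are uniformly bounded, by compactness. Finish with Lemma~\ref{L3}.

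Use this concatenation, extended by zero, as $\mathcal K(z)$ for $\max(\delta,R-1)<\|z\|\le R$. The asserted estimate follows from Lemma~\ref{L3} when $\|u_0\|\le\delta$, and from the uniform bounds otherwise.
\end{proof}

\section{Conclusions}
For reactions of degree $1<p\le3$, the elliptic coupling converts boundary oscillations into a distributed control. Under Assumption~\ref{A1} with $\alpha\beta\neq0$, this gives global null controllability in any time with one input. The cubic threshold is sharp for dissipative reactions and for the prevention of blow-up with the reaction $|u|^p$. We do not settle the focusing case $a>0$ with $p>3$, nor negative values of $\gamma$. The inputs constructed here are very large and oscillate rapidly, and their optimal size remains to be determined.

\begin{thebibliography}{18}
\bibitem{AM} A.~Alalabi and K.~Morris, ``Boundary control and observer design via backstepping for a coupled parabolic--elliptic system,'' \emph{Automatica}, vol.~174, 112154, 2025.
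\bibitem{FLO} K.~Fenza, M.~Labbadi, and M.~Ouzahra, ``Boundary feedback and observer synthesis for a class of nonlinear parabolic--elliptic PDE systems,'' arXiv preprint, July 2025.
\bibitem{FLM} E.~Fern\'andez-Cara, J.~L\'imaco, and S.~B. de~Menezes, ``Null controllability for a parabolic-elliptic coupled system,'' \emph{Bull. Braz. Math. Soc.}, vol.~44, pp.~285--308, 2013.
\bibitem{Bapu} M.~M. Bapu, ``Local null controllability of a parabolic-elliptic chemotaxis system by a Neumann boundary control,'' arXiv:2611.02621.
\bibitem{FZ} E.~Fern\'andez-Cara and E.~Zuazua, ``Null and approximate controllability for weakly blowing up semilinear heat equations,'' \emph{Ann. Inst. H. Poincar\'e C}, vol.~17, pp.~583--616, 2000.
\bibitem{AT} S.~Ani\c{t}a and D.~Tataru, ``Null controllability for the dissipative semilinear heat equation,'' \emph{Appl. Math. Optim.}, vol.~46, pp.~97--105, 2002.
\bibitem{LB} K.~Le~Balc'h, ``Small-time global null-controllability of slightly superlinear heat equations beyond the $3/2$-barrier,'' arXiv:2612.28706.
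\bibitem{crit} ``Null controllability of the semilinear heat equation at the critical logarithmic growth,'' arXiv:2612.49259.
\bibitem{CT} J.-M. Coron and E.~Tr\'elat, ``Global steady-state controllability of one-dimensional semilinear heat equations,'' \emph{SIAM J. Control Optim.}, vol.~43, pp.~549--569, 2004.
\bibitem{cubic} ``Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation,'' arXiv:2612.36364.
\bibitem{Riley} N.~Riley, ``Steady streaming,'' \emph{Annu. Rev. Fluid Mech.}, vol.~33, pp.~43--65, 2001.
\bibitem{BH} J.~Bentsman and K.~S. Hong, ``Vibrational stabilization of nonlinear parabolic systems with Neumann boundary conditions,'' \emph{IEEE Trans. Automat. Control}, vol.~36, pp.~501--507, 1991.
\bibitem{AS} A.~A. Agrachev and A.~V. Sarychev, ``Navier--Stokes equations: controllability by means of low modes forcing,'' \emph{J. Math. Fluid Mech.}, vol.~7, pp.~108--152, 2005.
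\bibitem{GHM} N.~E. Glatt-Holtz, D.~P. Herzog, and J.~C. Mattingly, ``Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations,'' \emph{Ann. PDE}, vol.~4, 2018.
\bibitem{Ner} V.~Nersesyan, ``Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension,'' \emph{Math. Control Relat. Fields}, vol.~11, pp.~237--251, 2021.
\bibitem{Shi} A.~Shirikyan, ``Exact controllability in projections for three-dimensional Navier--Stokes equations,'' \emph{Ann. Inst. H. Poincar\'e C}, vol.~24, pp.~521--537, 2007.
\bibitem{LTT} Y.~Liu, T.~Takahashi, and M.~Tucsnak, ``Single input controllability of a simplified fluid-structure interaction model,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~19, pp.~20--42, 2013.
\bibitem{BBGO} A.~Benabdallah, F.~Boyer, M.~Gonz\'alez-Burgos, and G.~Olive, ``Sharp estimates of the one-dimensional boundary control cost for parabolic systems and application to the $N$-dimensional boundary null controllability in cylindrical domains,'' \emph{SIAM J. Control Optim.}, vol.~52, pp.~2970--3001, 2014.
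\end{thebibliography}

\appendix
\subsection{Useful results}
The first lemma solves the heat equation with a flux at $x=1$ chosen to keep the solution concentrated near that end.

\begin{lemma}\label{L1}
Let $0<\tau\le1$, $\Omega_\tau=[0,1]\times[0,\tau]$ and $r=1-x+\sqrt{(t-\tau/2)_+}$. There is a linear operator $\mathcal R$ on $C(\Omega_\tau)$ such that $w=\mathcal Rd$ is a weak solution of
\[
w_t-w_{xx}=d,\qquad w(\cdot,0)=0,\qquad w_x(0,\cdot)=0,
\]
with $w_x\in C(\Omega_\tau)$ and $|w_x|\le C\sup|d|$. For any $b_0\ge0$ and finitely many $b_j\ge0$, $\ell_j>0$,
\[
|d|\le b_0+\sum_{j\ge1}b_j(\ell_j+r)^{-7/2}\quad\Longrightarrow\quad|w|\le C\Big(b_0\tau+\sum_{j\ge1}b_j(\ell_j+r)^{-3/2}\Big).
\]
The constant $C$ is absolute.
\end{lemma}

The second lemma is a special case of \cite[Theorem~1.5]{BBGO}, after a shift and a finite reordering of the exponents.

\begin{lemma}[\cite{BBGO}]\label{L2}
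Let $(\lambda_j)_{j\ge J}$ be distinct real numbers with $\lambda_j=-\pi^2j^2+O(1)$. There is $C$ such that, for each $\tau\in(0,1]$, there are $q_j\in L^2(0,\tau)$ with
\[
\int_0^\tau q_j(t)e^{\lambda_it}dt=\delta_{ij},\qquad\|q_j\|_{L^2(0,\tau)}\le Ce^{C(j+1/\tau)}\qquad(i,j\ge J).
\]
\end{lemma}

The last lemma provides a graph of finite codimension consisting of null controllable states.

\begin{lemma}\label{L3}
Let Assumption~\ref{A1} or~\ref{A2} hold, and let $0<T\le1$. Suppose that the eigenvalues \eqref{eig} with $j\ge J$ are distinct. Let $P$ be the $L^2$ projection onto the span of $\cos(j\pi x)$, $0\le j<J$, and let $Q=I-P$. There are $\delta,C>0$ and a Lipschitz map
\[
\varphi:\{z\in QX:\|z\|\le\delta\}\to PX,\qquad\varphi(0)=0,
\]
such that each state $z+\varphi(z)$ can be steered to zero in time $T$, with $\|\omega\|_{L^\infty}+\sup_t\|u(t)\|\le C\|z\|$.
\end{lemma}

\subsection{Proof of lemmas}
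\subsubsection{Proof of Lemma~\ref{L1}}
\begin{proof}
We write all functions in the variable $y=1-x$. Let $\Gamma_s(y)=(4\pi s)^{-1/2}e^{-y^2/(4s)}$, and define
\begin{gather*}
R_s(y,\eta)=\Gamma_s(y-\eta)-3\Gamma_s(y+\eta)+3\Gamma_s(y+3\eta)-\Gamma_s(y+5\eta),\\
w(y,t)=\int_0^t\!\!\int_0^1\big[R_s(y,\eta)+R_s(2-y,\eta)\big]d(\eta,t-s)\,d\eta\,ds .
\end{gather*}
This is the heat potential on $\mathbb R$ of a bounded extension of $d$, and it is symmetric about $y=1$. The equation, the initial and boundary conditions, and the assertions on $w_x$ follow. Since $\int_0^1|R_s|\,d\eta\le C$, the term $b_0$ contributes at most $Cb_0\tau$.

For $y\ge0$ and $\eta>0$, we have
\begin{equation}\label{ker}
|R_s(y,\eta)|\le Cs^{-1/2}\eta^3(\eta+y+\sqrt s)^{-3}.
\end{equation}
If $4\eta\ge y+\sqrt s$, this follows from $\Gamma_s\le Cs^{-1/2}$. Otherwise, use that $R_s$ is a third difference with step $2\eta$, together with $|\Gamma_s'''(\zeta)|\le Cs^{-1/2}(|\zeta|+\sqrt s)^{-3}$. The reflected kernel obeys the same bound, because $2-y\ge y$ on $[0,1]$.

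It remains to integrate \eqref{ker} against $(\ell+r)^{-7/2}$. Put $s=\sigma^2$ and $q=\sqrt{(t-\tau/2)_+}$. For $\sigma\le q/2$ we have $r(\eta,t-\sigma^2)\ge\eta+q/2$. For $\sigma>q/2$ we use $r\ge\eta$. After integration in $\sigma$, the total is at most
\[
C\big[I(y,\ell+q/2)+I(y+q/2,\ell)\big],\qquad I(y,L):=\int_0^\infty\frac{\eta^3\,d\eta}{(\eta+y)^2(\eta+L)^{7/2}} .
\]
Dropping first $L$ and then $y$ from the denominator shows that $I(y,L)\le C\min(y^{-3/2},L^{-3/2})$. The total is therefore at most $C(\ell+y+q)^{-3/2}$, as required.
\end{proof}

\subsubsection{Proof of Lemma~\ref{L3}}
\begin{proof}
Write $F(u)=Lu+H(u)$, with $L=f'(0)I+\kappa_0G$. For some $\vartheta>0$, on the unit ball of $X$,
\begin{equation}\label{rem}
H(0)=0,\qquad\|H(u)-H(u')\|\le C(\|u\|+\|u'\|)^\vartheta\|u-u'\| .
\end{equation}
For the linear equation $u_t=u_{xx}+Lu+h$, the coefficients $u_j=\int_0^1u\cos(j\pi x)\,dx$ satisfy
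\[
u_j'=\lambda_ju_j+(-1)^j\omega+h_j .
\]

\textbf{Step 1: Control of the high modes.}
Lemma~\ref{L2} also holds with $L^\infty$ norms. Indeed, take the family on $(0,\tau/2)$, convolve $q_j$ with the indicator of $(0,\tau/2)$, and divide by $\int_0^{\tau/2}e^{\lambda_jt}dt\ge C^{-1}\tau/(1+j^2)$.

When $h=0$ and $Qu(0)=z$, the input
\begin{equation}\label{mom}
\omega(t)=-\sum_{j\ge J}(-1)^jz_je^{\lambda_j\tau}q_j(\tau-t)
\end{equation}
gives $Qu(\tau)=0$. It is linear in $z$, and summing the series gives $\|\omega\|_{L^\infty}\le Ce^{K/\tau}\|z\|$ for some $K>0$.

\textbf{Step 2: Source terms.}
Choose $b\in(0,1)$ with $b(1+\vartheta)>1$, and then $M>0$ with $K+M\le Mb(1+\vartheta)$. Divide $[0,T)$ into consecutive intervals $I_k=[t_k,t_{k+1})$ of lengths $\tau_k=(1-b)b^kT$. The numbers $\er_k=e^{-M/\tau_k}$ satisfy
\[
e^{K/\tau_{k+1}}\er_k^{1+\vartheta}\le\er_{k+1}.
\]
Let $z\in QX$, and let $h\in C([0,T];X)$ have finite norm $|h|_*=\sup_k\er_k^{-1-\vartheta}\sup_{I_k}\|h\|$.

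Solve for $Qu$ forward from $z$, using on $I_k$ the input \eqref{mom} associated with $Qu(t_k)$ and $\tau_k$. Only the source contributes to $Qu(t_{k+1})$, so $\|Qu(t_{k+1})\|\le C\er_k^{1+\vartheta}|h|_*$. Hence
\begin{equation}\label{lin}
|\omega|+\|Qu\|\le C\er_k(\|z\|+|h|_*)\quad\text{on }I_k .
\end{equation}
With this input, solve the finitely many equations for $Pu$ backward from $Pu(T)=0$. Since $\er_k$ decreases, $Pu$ also satisfies \eqref{lin}. Thus $u=Pu+Qu$ depends linearly on $(z,h)$ and vanishes at time $T$.

\textbf{Step 3: The nonlinear equation.}
By \eqref{rem} and \eqref{lin}, for small $\delta$ and $\|z\|\le\delta$, the map $h\mapsto H(u)$ sends the ball $|h|_*\le\delta$ into itself. Its Lipschitz constant in $(z,h)$ is at most $C\delta^\vartheta<1$. Its fixed point is therefore Lipschitz in $z$ and vanishes at $z=0$. Setting $\varphi(z)=Pu(0)$ completes the proof.
\end{proof}

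\end{document}
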